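\documentclass[12pt,a4paper,oneside]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Lap}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Life expectancy from a short double-truncated panel: Nonparametric identification and the optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A panel that records only the births and deaths during a short study shows no lifespan longer than the study. Life expectancy has been estimated from such data by assuming exponential lifespans and uniform birthdates. We show that neither distribution needs a parametric model, and that uniform birthdates are the worst case. For an analytic birth intensity, a condition on its Laplace transform decides whether the entire lifespan distribution is identified or not even its mean. For every birth intensity that varies smoothly on a long time scale $G$, we determine the optimal rate of estimation. With a number of observations of order $\lambda$, at most polynomial in $G$, the rate is generically $\min_k(G^{-k}+G^k\lambda^{-1/2})$, and hence at best $\lambda^{-1/4}$. A ridge regression on birth and death counts attains it without knowledge of the birth intensity, of $G$ or of the sample size, and so does a confidence set. The exponent $1/4$ is also exact for fixed $G$, with normal-mixture birthdates and bounded lifespans.
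\end{abstract}

\section{Introduction and observation design}

Truncation removes units from a sample, and censoring obscures the lifespans of those that remain. Nonparametric methods for truncated data recover a distribution only on the range of lifespans that can be observed \citep{woodroofe1985,efron1999}. Beyond that range one usually relies on a parametric model \citep{weiswied2022,weisdoer2022}.

The European enterprise statistics are an extreme case, and \citet{sieg2025} formalize their design. A study of $s$ years records foundations and closures. An enterprise with neither event during the study is not seen. An enterprise founded earlier and closed during the study is seen without its foundation date. Sieg et al.\ assume exponential lifespans, birthdates that are uniform over $G$ years, and independence of the two, and they prove asymptotic normality of the maximum likelihood estimator. For Germany, with $s=2$, their estimated life expectancy moves from 3.55 to 10.86 years as $G$ moves from 5 to 200. They regard all three assumptions as open to criticism.

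We ask whether this design can determine life expectancy without a parametric model. It seems that it cannot, because no age above $s$ is ever observed. However, the curve of deaths is a delayed and smoothed copy of the curve of births, and the mean delay is the life expectancy. The delay is invisible when the birth curve is flat, but it is visible for most other smooth curves. Theorem \ref{ident} characterizes the analytic birth curves that identify life expectancy. Theorem \ref{rate}, the main result, gives the optimal rate for every smooth and slowly varying birth curve, together with one estimator that attains all these rates. Theorem \ref{conf} adds a confidence set of optimal order, and Theorem \ref{fixed} shows that a polynomial rate is also possible for a fixed birth curve. Independence, the third assumption, cannot be dropped (Section \ref{examples}).

The expansion of deaths in derivatives of births is classical in demography \citep{lotka1939,ryder1964}. The closest statistical results need information that is missing here. In the line segment problem, the units that live through the whole study are counted \citep{laslett1982,wijers1995}. For infinite-server queues, \citet{gold2018} uses a long stationary record. \citet{goldkoops2019} allow nonstationary arrivals and bound the risk from above, but their arrival rate is known, the population size is observed from its start, and the horizon tends to infinity. \citet{brown2024} extrapolate from a short interval by assuming that the function itself is completely monotone. Here the study length is fixed, the birth intensity is unknown, and the lifespan distribution is subject to tail conditions only.

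\section{Model, assumptions and intensities}

Time is counted backwards from the end of the study, so that the study is $[0,s]$. A unit with birthdate $T$ and lifespan $X$ dies at $T-X$. We use the Poisson description by which \citet{sieg2025} approximate the truncated sample.
\begin{enumerate}[label=\textnormal{(A\arabic*)},leftmargin=1.2cm]
\item\label{A1} The birthdates form a Poisson process on $[0,\infty)$ with intensity $b(t)=\lambda\beta(t/G)$. The profile $\beta\geq0$ is bounded, and it is continuous and positive at $0$.
\item\label{A2} The lifespans are independent of each other and of the birthdates. They have a common distribution $F$ on $(0,\infty)$ with mean $\mu<\infty$.
\item\label{A3} The date $T$ is recorded if $T\in[0,s]$, and the date $T-X$ is recorded if $T-X\in[0,s]$. The dates of one unit form one record. A unit without a recorded date is unobserved.
\end{enumerate}
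All of $\lambda$, $G$, $\beta$ and $F$ are unknown. The model of Sieg et al.\ has $\beta=\chi_{[0,1]}$, an exponential $F$ and $\lambda=n/G$, where $n$ is the latent sample size. The number $M$ of records is of order $\lambda$. We write $|\cdot|$ for the Euclidean norm, $C$ for constants that may change from line to line, and $\asymp$ for equality up to constant factors.

Let $B$ and $D$ be the point processes of all recorded birthdates and of all recorded death dates. Each is a Poisson process on $[0,s]$, with respective intensities
\begin{equation}\label{intens}
b(y)\qquad\text{and}\qquad d(y)=\int b(y+x)\,F(\mathrm{d}x).
\end{equation}
The records without a birthdate have intensity $\lambda d_0$, where
\[
d_0(y):=\int_{(s-y,\infty)}\beta\Big(\frac{y+x}{G}\Big)F(\mathrm{d}x).
\]
For a signed measure $\nu$ put $H\nu(y):=\int\beta((y+x)/G)\,\nu(\mathrm{d}x)$. Our lower bounds rest on the following comparison.

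\begin{lemma}\label{compare}
Let $F$ and $\tilde F=F+\nu$ be lifespan distributions with $\nu$ concentrated on $(s,\infty)$, and let $b$ be the same for both. If $H\nu=0$ on $[0,s]$, the data have the same law under $F$ and $\tilde F$. If $d_0\geq\kappa>0$ on $[0,s]$ under $F$, the squared total variation distance of the two laws is at most
\[
\exp\Big\{\frac{\lambda s}{\kappa}\sup_{[0,s]}|H\nu|^2\Big\}-1.
\]
\end{lemma}

\begin{proof}
The records with a birthdate depend on $F$ only through its restriction to $(0,s]$, and they are independent of the other records. The intensity of the latter changes from $\lambda d_0$ to $\lambda(d_0+H\nu)$. The $\chi^2$-divergence of these two Poisson processes is $\exp\{\lambda\int_0^s(H\nu)^2/d_0\}-1$, and it dominates the squared total variation distance.
\end{proof}

For uniform birthdates with $G>2s$, every $\nu$ of total mass zero on $(s,G-s)$ has $H\nu=0$ on $[0,s]$. The life expectancy in the model of Sieg et al.\ is therefore identified only through the exponential assumption. A trend in the births changes this. Let $B_1$ and $B_2$ count the births in $[0,s/2]$ and $(s/2,s]$, and define the lag estimator
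\begin{equation}\label{lag}
\check\mu:=\frac s4\cdot\frac{D[0,s]-B[0,s]}{B_2-B_1}.
\end{equation}

\begin{lemma}\label{simple}
Assume \ref{A1}--\ref{A3}, and let $\beta'(0)$ exist and be nonzero. If $G\to\infty$ and $\lambda/G^2\to\infty$, then $\check\mu\overset{p}{\to}\mu$.
\end{lemma}

\begin{proof}
We have $|\beta(t)-\beta(0)|\leq Ct$ for all $t\geq0$. By \eqref{intens} and dominated convergence, $(G/\lambda)\,\E(D[0,s]-B[0,s])\to s\mu\beta'(0)$ and $(G/\lambda)\,\E(B_2-B_1)\to s^2\beta'(0)/4$. Both standard deviations are $O(\sqrt\lambda)=o(\lambda/G)$.
\end{proof}

\section{Identification and estimation}

We first keep $\lambda$ and $G$ fixed. Let $\mathcal A$ be the class of intensities that are uniformly analytic, that is, $\sup_{t\geq0}|b^{(j)}(t)|\leq C^{j+1}j!$ for some $C$ and all $j\geq0$. Let $\mathcal F$ be the class of lifespan distributions with some finite exponential moment. Write $\Lap b(z):=\int_0^\infty e^{-zt}b(t)\diff t$. We call $b$ \emph{exceptional} if, for some $a>0$, there are bounded holomorphic functions $V\not\equiv0$ and $W$ on $\{\re z<a\}$ with
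\begin{equation}\label{except}
V(z)\,\Lap b(z)=W(z)\qquad\text{for }0<\re z<a.
\end{equation}
This condition is modelled on the description of the noncyclic vectors of the backward shift by \citet{douglas1970}.

\begin{theorem}\label{ident}
Assume \ref{A1}--\ref{A3}, and let $b\in\mathcal A$ and $s>0$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $b$ is not exceptional, the lifespan distribution is identified: whenever $(b,F)$ and $(\tilde b,\tilde F)$ in $\mathcal A\times\mathcal F$ give the same law of the data, $F=\tilde F$.
\item If $b$ is exceptional, there are $F,\tilde F\in\mathcal F$ with different means such that $(b,F)$ and $(b,\tilde F)$ give the same law of the data.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\nu$ be a complex measure on $(0,\infty)$ with $\int e^{ax}|\nu|(\mathrm{d}x)<\infty$, and put $h_\nu(y):=\int b(y+x)\nu(\mathrm{d}x)$ for $y\geq0$. Fubini's theorem gives
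\begin{equation}\label{laplace}
\Lap h_\nu=V_\nu\,\Lap b-W_\nu\qquad\text{for }0<\re z<a,
\end{equation}
where
\[
V_\nu(z):=\int e^{zx}\nu(\mathrm{d}x),\qquad W_\nu(z):=\int\!\int_0^xe^{zu}b(x-u)\diff u\,\nu(\mathrm{d}x).
\]
Both functions are bounded and holomorphic on $\{\re z<a\}$.

(a) The intensities \eqref{intens} of the two models agree on $[0,s]$. They are analytic, so they agree on $[0,\infty)$. Hence $b=\tilde b$ and $h_\nu=0$ for $\nu=\tilde F-F$. Since $b$ is not exceptional, \eqref{laplace} forces $V_\nu\equiv0$, and so $\nu=0$.

(b) Let $p\geq0$ be the order of the zero of $V$ at $0$. Because $b$ is bounded, $\Lap b(z)\leq C/z$ for real $z>0$. By \eqref{except}, $z^{1-p}W$ is therefore holomorphic at $0$. Multiply $V$ and $W$ by $z^{1-p}(2a-z)^{-3}e^{sz}$ and call the results $V_1$ and $W_1$. They are again bounded and holomorphic, they satisfy \eqref{except}, and $V_1$ has a simple zero at $0$. Moreover $e^{-sz}V_1(z)=O(|2a-z|^{-2})$. By the Paley--Wiener theorem, $V_1=V_\nu$ for a complex measure $\nu$ on $(s,\infty)$ with a density $v$ such that $e^{ax}v(x)$ is square integrable. In particular $\nu$ has an exponential moment of order $a/2$, total mass $V_1(0)=0$ and first moment $V_1'(0)\neq0$.

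By \eqref{laplace}, $\Lap h_\nu=W_1-W_\nu$ for $0<\re z<a/2$. The right side is bounded on $\{\re z<a/2\}$. The left side is bounded on $\{\re z\geq a/4\}$ and tends to zero as $z\to+\infty$. Liouville's theorem gives $h_\nu=0$. The real or the imaginary part of $\nu$ has a nonzero first moment. Take its normalized positive and negative parts as $\tilde F$ and $F$, and apply Lemma \ref{compare}.
\end{proof}

Constant, exponential and periodic intensities are exceptional, whereas logistic and normal curves are not (Section \ref{examples}).

We turn to the attainable precision, in the regime $s\ll G$ for which Sieg et al.\ justify the Poisson description. Fix $s$, $\beta$ and an integer $K\geq1$.
\begin{enumerate}[label=\textnormal{(A\arabic*)},leftmargin=1.2cm,start=4]
\item\label{A4} The profile $\beta$ is infinitely differentiable on a right neighbourhood of $0$, and $\E X^{K+1}<\infty$. Furthermore $\lambda,G\to\infty$ with $\lambda=o(G^{2K+2})$.
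\end{enumerate}
If all moments are finite, a suitable $K$ exists whenever $\lambda$ grows at most polynomially in $G$. With $c_j:=\beta^{(j)}(0)$, define the Hankel determinants
\[
\Delta_k:=\det(c_{i+j-1})_{i,j=1}^k,\qquad\Delta_k':=\det(c_{i+j})_{i,j=1}^k,\qquad\Delta_0:=\Delta_0':=1.
\]
Let $k^+$ be the smallest $j>k$ with $\Delta_j\neq0$, and $k^+:=\infty$ if there is none. The optimal rate will be
\begin{equation}\label{rho}
\rho:=\max_{k\geq0:\ \Delta_k\Delta_k'\neq0}\ \min\big\{G^{-k},\ G^{k^+}\lambda^{-1/2}\big\}.
\end{equation}
It depends neither on $F$ nor on $K$.

To construct the estimator, choose bounded functions $\psi_0,\dots,\psi_K$ on $[0,s]$ such that $\int_0^s\psi_i(y)\,y^j/j!\diff y$ is $1$ for $j=i$ and $0$ for the other $j\leq K$. They can be taken constant on $K+1$ equal subperiods, because a polynomial of degree at most $K$ with integral zero over each subperiod vanishes. Aggregated counts then suffice. Put $\hat b_i:=\int\psi_i\diff B$ and $\hat d_i:=\int\psi_i\diff D$. For $\theta\in\R^K$, define the residual vector $U(\theta)$ by
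\[
U_i(\theta):=\hat d_i-\hat b_i-\sum_{j=1}^{K-i}\hat b_{i+j}\,\theta_j,\qquad i=0,\dots,K.
\]
The target is $\theta_j^*:=\E X^j/j!$, so that $\theta_1^*=\mu$. The estimator is the ridge regression
\begin{equation}\label{ridge}
\hat\theta:=\operatorname*{arg\,min}_{\theta\in\R^K}\big\{|U(\theta)|^2+M|\theta|^2\big\},\qquad\hat\mu:=\hat\theta_1,
\end{equation}
with $\hat\theta:=0$ if $M=0$. It uses none of $\lambda$, $G$ and $\beta$.

Its analysis involves the matrix $A$ and the norm $\|\cdot\|$ on $\R^K$ given by
\[
(Av)_i:=\sum_{j=1}^{K-i}c_{i+j}G^{-i-j}v_j\quad(0\leq i\leq K),\qquad\|v\|:=|v|+\sqrt\lambda\,|Av|.
\]
The number $\omega_j:=\max\{v_j:\|v\|\leq1\}$ is a modulus of continuity in the sense of \citet{donoholiu1991} and \citet{donoho1994}, whose reduction of a rate to such a modulus we follow. Here the operator has to be estimated as well, and the modulus has to be computed for every degeneracy of $A$. The proof of the next lemma is in Appendix \ref{appmod}.

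\begin{lemma}\label{modulus}
For $G\geq1$ and $\lambda\leq G^{2K+2}$ we have $\omega_1\asymp\rho$. If all $\Delta_k$ are nonzero, then also $m_j/C\leq\omega_j\leq C(m_j+G^{-1})$ for $j\leq K$, where $m_j:=\min\{1,G^{2j-1}\lambda^{-1/2}\}$. The constants depend only on $\beta$ and $K$.
\end{lemma}

\begin{theorem}\label{rate}
Assume \ref{A1}--\ref{A4}.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For every $R$, we have $\hat\mu-\mu=O_P(\rho)$ uniformly over all $F$ with $\E X^{K+1}\leq R$.
\item Fix any $F$ with at least $K+1$ support points in $(s,\infty)$, and fix $\eta\in(0,1)$. There are $c>0$ and, for large $G$, distributions $\tilde F=\tilde F_{\lambda,G}$ with $|\mathrm{d}\tilde F/\mathrm{d}F-1|\leq\eta$ and mean at least $\mu+c\rho$, such that the laws of the data under $(b,F)$ and $(b,\tilde F)$ have total variation distance at most $\eta$.
\end{enumerate}
In particular every estimator, even one that knows $b$, errs by at least $c\rho/2$ with probability at least $(1-\eta)/2$ under $F$ or under $\tilde F$.
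\end{theorem}

\begin{proof}
Since $\beta$ is smooth near $0$ and bounded,
\begin{equation}\label{taylor}
\Big|\beta(t)-\sum_{j=0}^Kc_j\frac{t^j}{j!}\Big|\leq Ct^{K+1}\qquad\text{for all }t\geq0.
\end{equation}

(a) Insert \eqref{taylor} into \eqref{intens} and expand $(y+x)^j$. With $\theta_0^*:=1$, we obtain
\[
\E\hat b_i=\lambda c_iG^{-i}+O(\lambda G^{-K-1}),\qquad
\E\hat d_i=\lambda\sum_{j=0}^{K-i}c_{i+j}G^{-i-j}\theta_j^*+O(\lambda G^{-K-1}).
\]
The remainders are $o(\sqrt\lambda)$ by \ref{A4}, and all variances are $O(\lambda)$. Hence $\E U(\theta^*)=o(\sqrt\lambda)$ and $U(\theta^*)=O_P(\sqrt\lambda)$. Also $U(\theta^*)-U(\theta)=\hat A(\theta-\theta^*)$, where the matrix $\hat A$ has entries $\hat b_{i+j}\chi_{\{i+j\leq K\}}$ and satisfies $\hat A=\lambda A+O_P(\sqrt\lambda)$. It follows, simultaneously for all $\theta$, that
\begin{equation}\label{basic}
\|\theta-\theta^*\|\leq\lambda^{-1/2}|U(\theta)|+O_P(1)\,(1+|\theta|).
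\end{equation}
Because $B[0,s]\leq M\leq B[0,s]+D[0,s]$, the ratio $M/\lambda$ lies between two positive constants with probability tending to one. Comparing $\hat\theta$ with $\theta^*$ in \eqref{ridge} gives $|U(\hat\theta)|^2+M|\hat\theta|^2=O_P(\lambda)$. By \eqref{basic}, $\|\hat\theta-\theta^*\|=O_P(1)$, and so $\hat\theta_j-\theta_j^*=O_P(\omega_j)$ for each $j$. These bounds involve $F$ only through $R$. Lemma \ref{modulus} gives (a).

(b) Choose a bounded open interval $J\subset(s,\infty)$ that contains $K+1$ support points of $F$. Then $1,x,\dots,x^K$ have an invertible Gram matrix in $L^2(F|_J)$. Let $v$ satisfy $\|v\|\leq1$ and $v_1=\omega_1$. There is a polynomial $g$, with $|g|\leq C$ on $J$, such that $\nu(\mathrm{d}x):=g(x)\chi_J(x)F(\mathrm{d}x)$ has total mass zero and $\int x^j\nu(\mathrm{d}x)=j!\,v_j$ for $1\leq j\leq K$. By \eqref{taylor},
\[
H\nu(y)=\sum_{i=0}^K(Av)_i\frac{y^i}{i!}+O(G^{-K-1})=O(\lambda^{-1/2})\qquad\text{on }[0,s].
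\]
For large $G$ we have $d_0\geq c_0F(J)/2$. Take $\tilde F:=F+\tau\nu$ with a small constant $\tau>0$. Then $|\mathrm{d}\tilde F/\mathrm{d}F-1|\leq C\tau$, the mean increases by $\tau\omega_1\asymp\tau\rho$, and the squared distance in Lemma \ref{compare} is at most $e^{C\tau^2}-1$. This proves (b).

Finally, the events that an estimator is closer than $c\rho/2$ to one mean and to the other are disjoint. Their probabilities, under $F$ and $\tilde F$ respectively, sum to at most $1+\eta$.
\end{proof}

Ignorance of the birth intensity thus costs nothing in the rate. The lower bound holds around every continuous $F$ with mass beyond $s$, including the exponential distribution. We call $\beta$ \emph{regular} if $\Delta_k\Delta_k'\neq0$ for all $k$, which is the generic case (Section \ref{examples}). In the corollary, consistency is meant uniformly in $F$, as in Theorem \ref{rate}(a).

\begin{corollary}\label{stairs}
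Assume \ref{A1}--\ref{A4}.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $c_p$ is the first nonzero number among $c_1,c_2,\dots$, then $\mu$ can be estimated consistently if and only if $\lambda/G^{2p}\to\infty$. If there is no such $p$, it cannot.
\item If $\beta$ is regular, then
\[
\rho=\min\Big\{1,\ \min_{k\geq1}\max\big(G^{-k},G^k\lambda^{-1/2}\big)\Big\}\geq\lambda^{-1/4},
\]
with equality when $\lambda=G^{4k}$ for some $k$. For $j\leq K$, the moment $\E X^j$ can be estimated consistently if and only if $\lambda/G^{4j-2}\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) We have $0^+=p$, and the terms of \eqref{rho} with $k\geq1$ tend to zero.

(b) Here $\rho=\max_{k\geq0}\min(u_k,u'_{k+1})$, where $u_k:=G^{-k}$ decreases and $u'_k:=G^k\lambda^{-1/2}$ increases. Each of these minima is at most $1$, and at most $\max(u_l,u'_l)$ for every $l\geq1$. The reverse inequality follows by taking the largest $k$ with $u_k\geq u'_k$. The bound $\lambda^{-1/4}$ holds because $u_ku'_k=\lambda^{-1/2}$. Both parts of the proof of Theorem \ref{rate} apply to $\theta_j^*$, with $\omega_j$ in place of $\omega_1$. By Lemma \ref{modulus}, $\omega_j\to0$ if and only if $m_j\to0$.
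\end{proof}

For a regular profile, the precision improves in steps. While $\lambda$ grows from $G^{4k-2}$ to $G^{4k}$, the error falls in proportion to $\lambda^{-1/2}$. From $G^{4k}$ to $G^{4k+2}$ it stays at the order $G^{-k}$, because it is then caused by the moment of order $k+1$, which cannot yet be estimated.

A practitioner does not know which case applies, so we invert a test as in \citet{anderson1949}. Write $U(\theta)=\sum_{l=1}^M\xi_l(\theta)$, where $\xi_l(\theta)$ is the contribution of record $l$, and put $\hat\Sigma(\theta):=\sum_l\xi_l(\theta)\xi_l(\theta)^\top$. For $R\geq1$ define
\[
\hat I:=\big\{\theta_1:\ |\theta|\leq2R,\ \hat\Sigma(\theta)\text{ invertible},\ U(\theta)^\top\hat\Sigma(\theta)^{-1}U(\theta)\leq\chi^2_{K+1,1-\alpha}\big\}.
\]
Let $\mathcal M_R$ consist of the pairs $(\beta,F)$ for which \eqref{taylor} holds with $C=R$, and for which $\beta\leq R$, $c_0\geq1/R$, $\max_{j\leq K}|c_j|\leq R$, $\E X^{K+1}\leq R$ and $\p(X>s)\geq1/R$.

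\begin{theorem}\label{conf}
Under \ref{A1}--\ref{A4}, $\liminf\inf_{\mathcal M_R}\p(\mu\in\hat I)\geq1-\alpha$. At every point of $\mathcal M_R$ the diameter of $\hat I$ is $O_P(\rho)$. If $\alpha<1/2$, no set with this coverage has diameter $o_P(\rho)$ at a point where $\E X^{K+1}<R$ and $F$ is as in Theorem \ref{rate}(b).
\end{theorem}

Polynomial rates do not require $G\to\infty$. Let $G$ be fixed and known, and take it as the time unit. Let $\varphi$ be the standard normal density and fix $L>s$. Let $\mathcal N$ consist of the pairs $(\beta,F)$ in which $\beta(t)=\int\varphi(t-u)\pi(\mathrm{d}u)$ for an arbitrary distribution $\pi$ on $[-L,L]$, and $F$ is an arbitrary distribution on $(0,L]$.

\begin{theorem}\label{fixed}
Assume \ref{A1}--\ref{A3} with $G=1$ and $\lambda\to\infty$. There is an estimator $\bar\mu$ such that $\sup_{\mathcal N}\p(|\bar\mu-\mu|>\lambda^{-1/4+\varepsilon})\to0$ for every $\varepsilon>0$. Every estimator $\tilde\mu$ satisfies $\liminf\sup_{\mathcal N}\p(|\tilde\mu-\mu|>\lambda^{-1/4-\varepsilon})\geq1/2$ for every $\varepsilon>0$.
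\end{theorem}

Theorems \ref{conf} and \ref{fixed} are proved in Appendix \ref{supp}.

\section{Examples and data}\label{examples}

We begin with Theorem \ref{ident}. A bounded finite sum of exponentials has a rational Laplace transform and is exceptional. So is an intensity with period $t_0$, with $V(z)=e^{t_0z}-1$. For the logistic curve $1/(1+e^{t-t_0})$, the transform has a pole at each negative integer. The function $V$ would have to vanish at all of them, which violates the Blaschke condition. For the profiles in $\mathcal N$, the transform is entire and grows faster than any exponential along the negative axis. Then $V$ would decay faster than any exponential there, and $V\equiv0$ by the Phragm\'en--Lindel\"of principle. In the last two cases an arbitrarily short study identifies $F$.

Table \ref{rates} evaluates \eqref{rho}. In the first three rows $\Delta_k=0$ for $k\geq2$. In the fourth, $c_j=(-1)^j\int_0^\infty r^{j+1}e^{-r}\diff r$, so that $\Delta_k$ and $\Delta_k'$ are Gram determinants up to sign, and the profile is regular. In the fifth, the $c_j$ are normal moments up to sign. All $\Delta_k'$ are then nonzero, and $\Delta_k\neq0$ exactly for even $k$.

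\begin{table}[h]
\centering
\caption{Order of the optimal rate \eqref{rho}. Entries are to be capped at $1$, and minima are over $k\geq1$.}\label{rates}
\begin{tabular}{lll}
\hline\hline
Births & $\beta(t)$ & Rate\\ \hline
uniform & $\chi_{[0,1]}(t)$ & $1$\\
exponential growth & $e^{-t}$ & $G^{-1}+G\lambda^{-1/2}$\\
linear growth & $\max(1-t,0)$ & $G\lambda^{-1/2}$\\
hyperbolic growth & $(1+t)^{-2}$ & $\min_k(G^{-k}+G^k\lambda^{-1/2})$\\
peak of a normal curve & $e^{-t^2/2}$ & $\min_k(G^{-2k}+G^{2k}\lambda^{-1/2})$\\
\hline\hline
\end{tabular}
\end{table}

Regularity is generic in the following sense. Computed at a point $t$ instead of $0$, the determinants $\Delta_k$ and $\Delta_k'$ are the Wronskians of $\beta',\dots,\beta^{(k)}$ and of $\beta'',\dots,\beta^{(k+1)}$. For analytic $\beta$, one of them vanishes identically only if $\beta$ solves a linear differential equation with constant coefficients. Any other analytic profile is regular for all but countably many end dates of the study.

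The independence in \ref{A2} is indispensable. Take $\tau\nu$ as in the proof of Theorem \ref{rate}(b), but with $v=(1,0,\dots,0)$ and $\tau$ small. Give the cohort born at $t$ the lifespan distribution $F+\tau\nu/\beta(t/G)$, wherever $\beta(t/G)\geq c_0/2$. For large $G$, the intensity of the records without a birthdate changes by $\lambda\tau\nu(J)=0$. The law of the data is unchanged, while the life expectancy of recent cohorts moves by about $\tau/c_0$. Mortality that drifts as slowly as the births can thus hide a fixed error.

This matters for the German data in \citet[Table 1]{sieg2025}. They show 219,417 foundations in 2018, 248,020 foundations in 2019 and 611,756 closures in total. The lag estimator \eqref{lag} is $-2.5$ years, which speaks against a slow birth trend with constant mortality. Uniform birthdates do not fit either. They imply $d\leq b$ for every $F$ and $G$, whereas closures exceed foundations by 144,319, or about 146 standard errors. We therefore report no life expectancy for these two years.

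Two further limits should be kept in mind. The smoothness of the births before the study cannot be verified from the panel alone. Also, Theorem \ref{rate} determines the rate but not the constant, which depends on $s$, $K$ and $\beta$ and may be large.

\appendix

\section{Order of the modulus (Lemma \ref{modulus})}\label{appmod}

Put $\delta:=\lambda^{-1/2}$, so that $\delta\geq G^{-K-1}$. Define a linear functional on polynomials by $\Lambda(z^i):=c_{i+1}$. We use the classical block structure of its orthogonal polynomials \citep[see][]{gragg1983} and include the short argument.

\emph{Step 1: orthogonal polynomials.} Let $\Delta_k\neq0$. There is a unique monic polynomial $P_k$ of degree $k$ with $\Lambda(z^iP_k)=0$ for $i<k$. Cramer's rule gives
\begin{equation}\label{pzero}
P_k(0)=(-1)^k\Delta_k'/\Delta_k.
\end{equation}
Let $N\in\{k,k+1,\dots,\infty\}$ be the first index with $\Lambda(z^NP_k)\neq0$. We claim that $k^+=N+1$.

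For $k<j\leq N$, the coefficients of $P_k$ form a null vector of the Hankel matrix of order $j$, so that $\Delta_j=0$. For $N<\infty$, consider the matrix of order $N+1$ with entries $\Lambda(z^if)$, where $0\leq i\leq N$ and $f$ runs through
\[
1,\dots,z^{k-1},\ P_k,\ zP_k,\dots,z^{N-k}P_k.
\]
Its determinant is $\Delta_{N+1}$. Since $\Lambda(z^{i+l}P_k)=0$ for $i+l<N$, the matrix is block triangular. The first diagonal block has determinant $\Delta_k$. The second is antitriangular with antidiagonal entries $\Lambda(z^NP_k)$. Hence $\Delta_{N+1}\neq0$, as claimed.

\emph{Step 2: a basis.} For $r\geq0$, let $k$ be the largest index with $k\leq r$ and $\Delta_k\neq0$. Put
\[
Q_r:=z^{r-k}P_k,\qquad\sigma(r):=k+k^+-1-r.
\]
Then $Q_r$ is monic of degree $r$. By Step 1,
\begin{equation}\label{triang}
\Lambda(z^iQ_r)=0\ \text{ for }i<\sigma(r),\qquad\Lambda(z^{\sigma(r)}Q_r)\neq0\ \text{ if }\sigma(r)<\infty.
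\end{equation}
The map $\sigma$ reverses each finite block $\{k,\dots,k^+-1\}$, so its finite values are distinct.

\emph{Step 3: the norm in this basis.} For $v\in\R^K$ define a polynomial $q$ and coordinates $a_r$ by
\[
q(z):=\sum_{j=1}^Kv_jG^{-j}z^{j-1}=\sum_{r=0}^{K-1}a_rQ_r(z).
\]
The change of basis is triangular and does not depend on $G$. Thus $a_r$ is a fixed linear combination of the $v_jG^{-j}$ with $j\geq r+1$, and $v_jG^{-j}$ is a fixed linear combination of the $a_r$ with $r\geq j-1$. Because $G\geq1$,
\begin{equation}\label{norm1}
|v|\asymp\max_rG^{r+1}|a_r|.
\end{equation}
Fix an integer $I\geq K$ that exceeds all finite $\sigma(r)$ with $r<K$. By \eqref{triang}, $\Lambda(z^iq)$ is a fixed linear combination of the $a_r$ with $\sigma(r)\leq i$. Conversely, take these equations for the finite values $i=\sigma(r)$, $r<K$, in increasing order. They form a triangular system with nonzero diagonal. For finite $\sigma(r)$, the coordinate $a_r$ is therefore a fixed linear combination of the $\Lambda(z^iq)$ with $i\leq\sigma(r)$. With $G^{-\infty}:=0$, we get
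\begin{equation}\label{norm2}
\max_{i\leq I}G^{-i}|\Lambda(z^iq)|\asymp\max_rG^{-\sigma(r)}|a_r|.
\end{equation}
Now $G^{-i}\Lambda(z^iq)=\sum_{j=1}^Kc_{i+j}G^{-i-j}v_j$. For $i\leq I$ this differs from $(Av)_i$, read as zero for $i>K$, by at most $CG^{-K-1}|v|\leq C\delta|v|$. Combining this with \eqref{norm1} and \eqref{norm2} gives
\begin{equation}\label{box}
\|v\|\asymp\max_{r<K}\frac{|a_r|}{w_r},\qquad w_r:=\min\big\{G^{-r-1},\ \delta G^{\sigma(r)}\big\}.
\end{equation}
Up to constants, the unit ball is a box in the coordinates $a_r$.

\emph{Step 4: the maximum over the box.} Let $Q_{r,j}$ be the coefficient of $z^{j-1}$ in $Q_r$. Then $v_j=G^j\sum_ra_rQ_{r,j}$, and \eqref{box} yields
\begin{equation}\label{omegaj}
\omega_j\asymp\max\big\{G^jw_r:\ r<K,\ Q_{r,j}\neq0\big\}.
\end{equation}
Let $j=1$. By \eqref{pzero}, $Q_r(0)\neq0$ holds exactly when $\Delta_r\Delta_r'\neq0$. In that case $\sigma(r)=r^+-1$ and $Gw_r=\min\{G^{-r},\delta G^{r^+}\}$. These are the terms of \eqref{rho} with index below $K$. The other terms of \eqref{rho} are at most $G^{-K}\leq\min\{1,\delta G\}$, so they do not exceed the term with index $0$. Hence $\omega_1\asymp\rho$.

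If all $\Delta_k$ are nonzero, then $\sigma(r)=r$. In \eqref{omegaj}, the term $r=j-1$ is present and equals $m_j$. Terms with $r<j-1$ are absent, and terms with $r\geq j$ are at most $G^{-1}$. \qed

\section{Supplement}\label{supp}

\subsection{Coverage and diameter of the confidence set (Theorem \ref{conf})}

On $\mathcal M_R$ we have $\E X^j\leq R$ for $j\leq K$, and so $|\theta^*|\leq2R$. Markov's inequality and \eqref{taylor} give $d_0\geq\kappa>0$ on $[0,s]$, uniformly on $\mathcal M_R$, for large $G$.

The vector $U(\theta^*)$ is the integral of a uniformly bounded function with respect to the Poisson process of records. Its mean is uniformly $o(\sqrt\lambda)$, as in the proof of Theorem \ref{rate}. Its covariance matrix is $\Sigma:=\E\hat\Sigma(\theta^*)$, with entries $O(\lambda)$. A record with death date $y$ and no birthdate contributes $\psi(y):=(\psi_0(y),\dots,\psi_K(y))^\top$. Hence $\Sigma-\kappa\lambda\int_0^s\psi\psi^\top$ is positive semidefinite. The $\psi_i$ are linearly independent, so all eigenvalues of $\Sigma$ are of order $\lambda$.

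The cumulants of $\Sigma^{-1/2}U(\theta^*)$ of order $r\geq3$ are $O(\lambda^{1-r/2})$, and the entries of $\hat\Sigma(\theta^*)$ have variance $O(\lambda)$. Along any sequence in $\mathcal M_R$, the quadratic form at $\theta^*$ therefore converges in law to $\chi^2_{K+1}$. This proves the coverage.

For $|\theta|\leq2R$, the eigenvalues of $\hat\Sigma(\theta)$ are at most $CM$. Every accepted $\theta$ thus has $|U(\theta)|^2\leq CM$. By \eqref{basic}, the supremum of $\|\theta-\theta^*\|$ over the accepted $\theta$ is $O_P(1)$. By Lemma \ref{modulus}, the diameter of $\hat I$ is $O_P(\rho)$.

For the last claim, choose $\eta<1-2\alpha$ so small that $(\beta,\tilde F)$ from Theorem \ref{rate}(b) lies in $\mathcal M_R$. Under $F$, a set with the stated coverage contains both means with probability at least $1-2\alpha-\eta-o(1)$. On that event its diameter is at least $c\rho$. \qed

\subsection{Upper bound for fixed $G$ (Theorem \ref{fixed})}

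We extrapolate by a least-squares polynomial of slowly growing degree, as in \citet{demanet2019}. Below, $Z$ is standard normal and constants depend only on $s$ and $L$.

The formulas for $b$ and $d$ make sense on the whole real line. We have $d(t)=\lambda\int\varphi(t-u)\pi'(\mathrm{d}u)$, where $\pi'$ is the image of $\pi\otimes F$ under $(u,x)\mapsto u-x$. Consequently
\begin{equation}\label{means}
\mu=\frac{\int_\R t\,b(t)\diff t-\int_\R t\,d(t)\diff t}{\int_\R b(t)\diff t},
\end{equation}
and the denominator equals $\lambda$. We estimate $\int_\R t^rd(t)\diff t$ for $r=0,1$. The same argument applies to $b$.

Write $d(t)=\lambda\varphi(t)\sum_{i\geq0}h_it^i$. Then $h_i=\int u^ie^{-u^2/2}\pi'(\mathrm{d}u)/i!$, so that $|h_i|\leq(2L)^i/i!$, and
\[
\int_\R t^rd(t)\diff t=\lambda\sum_{i\geq0}h_i\,\E Z^{i+r}.
\]
Let $e_l(y)=\sum_ie_{l,i}y^i$ be the orthonormal Legendre polynomials on $[0,s]$. Their coefficients satisfy $|e_{l,i}|\leq C^{l+1}$. For $i\leq k$ put $p_i:=\sum_{l\leq k}e_{l,i}e_l$. Then $|p_i|\leq C^k$ on $[0,s]$, and $\int_0^sp_i(y)y^j\diff y$ is $1$ for $j=i$ and $0$ for the other $j\leq k$.

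Define $\hat h_i:=\int(p_i/\varphi)\diff D$. As an estimator of $h_i$, the ratio $\hat h_i/\lambda$ has bias $\int_0^sp_i(y)\sum_{j>k}h_jy^j\diff y$, of modulus at most $C^kk^{-k}$. Its standard deviation is at most $C^k\lambda^{-1/2}$. Since $\E|Z|^{i+r}\leq C^{i+1}i^{i/2}$, the statistic $\sum_{i\leq k}\hat h_i\,\E Z^{i+r}$ estimates the integral with root mean squared error at most
\[
\lambda C^k\big(k^{k/2}\lambda^{-1/2}+k^{-k/2}\big).
\]
This bound includes the omitted terms $i>k$.

Let $k$ be the largest integer with $k^{2k}\leq M$. With probability tending to one, uniformly on $\mathcal N$, the ratio $M/\lambda$ lies between two positive constants. Then $k$ is one of two deterministic integers. For both, $k^k=\lambda^{1/2+o(1)}$ and $C^k=\lambda^{o(1)}$. The error bound becomes $\lambda\cdot\lambda^{-1/4+o(1)}$. Insert the three estimated integrals into \eqref{means} to obtain $\bar\mu$, and apply Markov's inequality. \qed

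\subsection{Lower bound for fixed $G$ (Theorem \ref{fixed})}

Take $\beta=\varphi$ and fix $s<a_1<a_2<L$. For an even integer $k\geq2$, put $h:=(L-a_2)/k$. For $a\in[a_1,a_2]$, let $\nu_a$ be the signed measure with mass
\[
(-1)^{k-j}\binom kje^{(a+jh)^2/2}\quad\text{at the point }a+jh,\qquad j=0,\dots,k.
\]
It is concentrated on $(s,L]$ and has total variation at most $C^k$. Since $e^{x^2/2}=\E e^{xZ}$, its total mass is
\[
\Psi(a):=\int_\R e^{az}(e^{hz}-1)^k\varphi(z)\diff z.
\]
Its first moment is $\Psi'(a)$, because $xe^{x^2/2}$ is the derivative of $e^{x^2/2}$. For $y\in[0,s]$,
\[
|H\nu_a(y)|=\varphi(y)e^{-ay}(1-e^{-hy})^k\leq(hs)^k\leq C^kk^{-k}.
\]

The integrand of $\Psi(a)$ is nonnegative and at most $(h|z|)^ke^{L|z|}\varphi(z)\leq C^kk^{-k/2}$. Integrating over $z>0$ only gives $\Psi(a)\geq h^k\,\E Z^k/2\geq C^{-k}k^{-k/2}$. Dividing the integrand by $\Psi(a)$ thus yields a probability density bounded by $C^k$, and its variance is $(\log\Psi)''(a)$. A density bounded by $S$ has variance at least $1/(12S^2)$. Hence $(\log\Psi)''\geq C^{-k}$ on $[a_1,a_2]$.

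The measure $\nu_{a_2}/\Psi(a_2)-\nu_{a_1}/\Psi(a_1)$ has total mass zero and total variation at most $C^kk^{k/2}$. Its first moment is $(\log\Psi)'(a_2)-(\log\Psi)'(a_1)\geq C^{-k}$. Divide it by this bound on its total variation and call the result $\nu$. Then $\nu=\tilde F-F$ for two distributions on $(s,L]$, and
\[
\int x\,\nu(\mathrm{d}x)\geq C^{-k}k^{-k/2},\qquad\sup_{[0,s]}|H\nu|\leq C^kk^{-k},\qquad d_0\geq\varphi(s+L).
\]
Choose the smallest even $k$ with $C^kk^{-k}\leq\lambda^{-1/2}/\log\lambda$. Then $k^k=\lambda^{1/2+o(1)}$, so the two means differ by at least $\lambda^{-1/4-o(1)}$. By Lemma \ref{compare}, the total variation distance of the two laws of the data tends to zero. The last step in the proof of Theorem \ref{rate} now gives the claim. \qed

\end{document}
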